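\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\xv}{\bm{x}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\av}{\bm{a}}
\newcommand{\cv}{\bm{c}}
\newcommand{\ev}{\bm{e}}
\newcommand{\hv}{\bm{h}}
\newcommand{\pv}{\bm{p}}
\newcommand{\qv}{\bm{q}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\wv}{\bm{w}}
\newcommand{\setC}{\mathcal{C}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}

\title{A One-Step Proof of Screening Rules for Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the gap-based screening rules of Raj, Olbrich, G\"artner, Sch\"olkopf and Jaggi. The usual derivation encloses the dual optimum in a ball and then works out the optimality conditions of each problem. We instead take one step of arbitrary length from the current iterate, and observe that it cannot gain more than the gap. This yields a single inequality, from which each rule follows by substituting one point. The proof needs no dual problem, safe region or subdifferential calculus. It gives the rules for simplex, $L_1$ and box constraints, and for $L_1$, elastic net and group penalties, under the original hypotheses and with the same or better constants. The original rule for elastic net constraints is false as stated. We give a counterexample and prove a corrected rule.
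\end{abstract}

\section{Introduction}

In many large optimization problems from machine learning, most variables vanish at the optimum. A screening rule certifies from an approximate solution that a given variable is one of them, so that a solver can discard it.

\citet{Raj} obtained such rules for problems of the form $\min_{\xv} f(A\xv)+g(\xv)$. Their main result is a family of six tests that can be evaluated at any feasible iterate. The first is for the unit simplex. If $f$ is $L$-smooth and $\mu$-strongly convex over the feasible set, $G(\xv)$ is the duality gap and $\av_i$ is the $i$-th column of $A$, it reads
\begin{equation}\label{eq:headline}
(\av_i-A\xv)^\top\nabla f(A\xv)>L\sqrt{G(\xv)/\mu}\;\norm{\av_i-A\xv}
\quad\Rightarrow\quad x_i^\star=0 .
\end{equation}
Each test is proved in three parts: a bound on the distance to the dual optimum, an exact rule at that optimum, and an estimate that transfers the exact rule to the iterate.

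There is a more direct reason for such a rule. If $x_i^\star>0$, the constraint $x_i\ge0$ is slack, so by convexity deleting it does not change the optimal value. Once it is deleted, the point $\zv=\xv+t(\xv-\ev_i)$ is feasible for \emph{every} $t>0$. For a convex $f$ that is $L$-smooth everywhere, this gives
\begin{equation}\label{eq:idea}
-G(\xv)\ \le\ f(A\zv)-f(A\xv)\ \le\ -t\,(\av_i-A\xv)^\top\nabla f(A\xv)+\tfrac L2t^2\norm{\av_i-A\xv}^2 .
\end{equation}
Optimizing over $t$ already proves \eqref{eq:headline} with $\sqrt{2LG(\xv)}$ in place of $L\sqrt{G(\xv)/\mu}$. We show that the same step proves the whole family with its stated constants and hypotheses. Specifically:
\begin{enumerate}
\item We prove one inequality for arbitrary convex $g$ (Theorem~\ref{thm:main}). Its proof uses optimality once and relies on no result beyond the defining inequalities of convexity and smoothness.
\item We obtain each rule by choosing one feasible point in that inequality. Table~\ref{tab:rules} lists the correspondence.
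\item When the hypotheses hold on the whole space, the two original factors $\sqrt{2LG}$ and $L\sqrt{G/\mu}$ are replaced by $\sqrt{(2L-\mu)G}$, which is at most either of them.
\item We correct two of the original statements: the elastic net constrained rule has a wrong constant, and the group rule has a misprint.
\end{enumerate}

\paragraph{Related Work.}
Safe screening for sparse regression began with \citet{ElGhaoui}. Balls whose radius comes from the duality gap are due to \citet{Fercoq} and \citet{Ndiaye15}, and \citet{Liu} derived safe regions from variational inequalities.

The most economical general treatments we know still pass through a region around the dual optimum. \citet{Ndiaye20} combine a lemma on subdifferentials with strong concavity of the dual, for separable penalties. \citet{Tran} construct a smaller ball from strong duality and a refined Fenchel--Young inequality. For gauge penalties and constraints, \citet{Sun} combine a bound on the gradient error with an optimality condition for the support. The last two works reach the radius $\sqrt{LG}$ for globally smooth $f$, so we claim no improvement on the best known constants.

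The closest earlier work is by \citet{Herzet}. They showed that $L_1$-penalized problems can be screened by convexity alone, and recovered a version of the gap sphere test when the conjugate of the loss is strongly convex. The idea of screening without a safe region is theirs. What we add is a short argument that covers every convex $g$, including non-separable and curved constraints, and that reaches the constant in \eqref{eq:headline} even when $f$ is well behaved only over the feasible set. Two ingredients are classical. The direction $\xv-\ev_i$ is Wolfe's away direction \citep[see][]{Guelat}, and subtracting a lower from an upper quadratic model is standard in the analysis of proximal gradient methods \citep[e.g.][]{Beck}.

Section~\ref{sec:setup} fixes the assumptions and Section~\ref{sec:gap} states the main inequality. Sections~\ref{sec:constrained} and~\ref{sec:penalized} give the constrained and penalized rules, and Section~\ref{sec:examples} gives examples. The proofs are in the appendices.

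\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Problem & Raj et al. & Their assumption & Their factor $R$ & Here\\
\midrule
Simplex & Theorem 7 & (H2) & $L\sqrt{G/\mu}$ & Theorem~\ref{thm:simplex}\\
$L_1$-ball & Theorem 11 & (H2) & $L\sqrt{G/\mu}$ & Theorem~\ref{thm:l1ball}\\
Elastic net ball & Theorem 13 & (H2) & $L\sqrt{G/\mu}$ & Theorem~\ref{thm:enet} (corrected)\\
Box & Theorem 14 & (H1), $\mu=0$ & $\sqrt{2LG}$ & Theorem~\ref{thm:box}\\
$L_1$ penalty & Theorem 16 & (H1), $\mu=0$ & $\sqrt{2LG}$ & Theorem~\ref{thm:l1pen}\\
Group penalty & Theorem 18 & (H1), $\mu=0$ & $\sqrt{2LG}$ & Theorem~\ref{thm:group} (misprint fixed)\\
\bottomrule
\end{tabular}
\caption{The six rules. Assumptions (H1) and (H2) are defined in Section~\ref{sec:setup}.}
\label{tab:rules}
\end{table}

\section{Setup and Primal Structure}\label{sec:setup}

Let $A\in\R^{d\times n}$, and let $f:\R^d\to\R$ and $g:\R^n\to\R\cup\{+\infty\}$ be convex. Throughout, $\xs$ is any solution of
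\begin{equation}\label{eq:problem}
\min_{\xv\in\R^n}\ f(A\xv)+g(\xv),
\end{equation}
$\xv\in\dom g$ is any iterate, and $\wv:=\nabla f(A\xv)$. Norms without a subscript are Euclidean.

\paragraph{Assumptions.}
We assume one of the following two conditions, each of which comes with a constant $K$.
\begin{itemize}
\item[(H1)] $f$ is $L$-smooth and $\mu$-strongly convex on $\R^d$, where $\mu=0$ is allowed. Thus for all $\pv,\qv\in\R^d$,
\begin{equation}\label{eq:H1}
\tfrac\mu2\norm{\qv-\pv}^2\ \le\ f(\qv)-f(\pv)-\nabla f(\pv)^\top(\qv-\pv)\ \le\ \tfrac L2\norm{\qv-\pv}^2 .
\end{equation}
(The upper bound is the Lipschitz condition on $\nabla f$ integrated along a segment.) Put $K:=2L-\mu$.
\item[(H2)] $f$ is $L$-smooth and $\mu$-strongly convex over the feasible set, with $\mu>0$. Thus for all $\pv,\qv\in A(\dom g)$,
\begin{equation}\label{eq:H2}
\norm{\nabla f(\qv)-\nabla f(\pv)}\le L\norm{\qv-\pv},\qquad
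(\nabla f(\qv)-\nabla f(\pv))^\top(\qv-\pv)\ge\mu\norm{\qv-\pv}^2 .
\end{equation}
Put $K:=L^2/\mu$.
\end{itemize}
For $\mu>0$ we have $2L-\mu\le L^2/\mu$, because $(L-\mu)^2\ge0$. So (H2) is needed only when the constants are not valid outside the feasible set.

\paragraph{The Constrained Case.}
A convex constraint $\xv\in\setC$ is encoded by letting $g$ be $0$ on $\setC$ and $+\infty$ elsewhere. We call $\hv$ a \emph{feasible direction} if $\xs+\eta\hv\in\setC$ for some $\eta>0$.

\section{Duality Gap and Certificates}\label{sec:gap}

\subsection{The Gap Function}

We use the gap in its primal form,
\begin{equation}\label{eq:gap}
G(\xv):=\sup_{\yv\in\dom g}\ \big[\wv^\top A(\xv-\yv)+g(\xv)-g(\yv)\big]\ \ge 0 .
\end{equation}
For constrained problems this is the Wolfe gap. In general it equals the gap $f(A\xv)+g(\xv)+f^*(\wv)+g^*(-A^\top\wv)$ of \citet{Raj}. Indeed, $A\xv$ maximizes the concave function $\pv\mapsto\wv^\top\pv-f(\pv)$, so $f(A\xv)+f^*(\wv)=\wv^\top A\xv$, and the rest is the definition of $g^*$. Conjugates play no further role. We assume $G(\xv)<\infty$, since otherwise the tests say nothing, and write
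\[
R:=\sqrt{K\,G(\xv)} .
\]

\subsection{Comparing an Optimal Point with a Competitor}

No point $\yv$ improves on $\xs$. The next theorem says that this remains true, up to an error controlled by the gap, when $f$ is replaced by its linearization at the iterate.

\begin{theorem}\label{thm:main}
Assume (H1) or (H2). Then for every $\yv\in\dom g$,
\begin{equation}\label{eq:main}
\wv^\top A(\yv-\xs)+g(\yv)-g(\xs)+R\,\norm{A(\yv-\xs)}\ \ge\ 0 .
\end{equation}
In particular, in the constrained case every feasible direction $\hv$ satisfies
\begin{equation}\label{eq:dir}
\wv^\top A\hv+R\,\norm{A\hv}\ \ge\ 0 .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, follows \eqref{eq:idea} with the step $\zv=\xv+t(\yv-\xs)$. All the rules below hold under either assumption, with the corresponding $R$.

\section{Screening Rules for Constrained Problems}\label{sec:constrained}

Each rule in this section names a direction that would be feasible if its conclusion failed, and tests whether that direction violates \eqref{eq:dir}. Appendix~\ref{app:constrained} has the verifications.

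\subsection{Simplex Constrained Problems}

For $\setC=\{\xv:\xv\ge0,\ \sum_jx_j=1\}$ the direction is $\xv-\ev_i$.

\begin{theorem}\label{thm:simplex}
Over the unit simplex, for every $i$,
\[
(\av_i-A\xv)^\top\wv>R\,\norm{\av_i-A\xv}\quad\Rightarrow\quad x_i^\star=0 .
\]
\end{theorem}

Under (H2) this is exactly \eqref{eq:headline}.

\paragraph{Squared Hinge Loss SVM and Minimum Enclosing Ball.}
The dual of the first problem has $f=\frac12\norm{\cdot}^2$, so $R=\sqrt{G(\xv)}$. The dual of the second minimizes $\norm{A\xv}^2+\cv^\top\xv$, where $c_j=-\norm{\av_j}^2$. We put the linear term into $g$, which by \eqref{eq:main} adds $\cv^\top\hv$ to the left side of \eqref{eq:dir}. As $L=\mu=2$, the test becomes $(\ev_i-\xv)^\top(2A^\top A\xv+\cv)>\sqrt{2G(\xv)}\,\norm{\av_i-A\xv}$. These are Corollaries 8 and 9 of \citet{Raj}.

\subsection{$L_1$-Constrained Problems}

For $\setC=\{\xv:\norm{\xv}_1\le1\}$ the direction is $\xv-\sign(x_i^\star)\ev_i$.

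\begin{theorem}\label{thm:l1ball}
Over the $L_1$-ball, for every $i$,
\[
\abs{\av_i^\top\wv}+\wv^\top A\xv+R\,(\norm{\av_i}+\norm{A\xv})<0\quad\Rightarrow\quad x_i^\star=0 .
\]
\end{theorem}

\subsection{Elastic Net Constrained Problems}

Let $0\le\alpha\le1$, $E(\xv):=\alpha\norm{\xv}_1+\frac{1-\alpha}2\norm{\xv}^2$ and $\setC=\{\xv:E(\xv)\le1\}$. The direction is now $\beta\xv-\sign(x_i^\star)\ev_i$ for a suitable $\beta$.

\begin{theorem}\label{thm:enet}
Let $B\ge\norm{\xs}^2$ and $\beta:=\alpha/(1+\frac{1-\alpha}2B)$. Over the elastic net ball, for every $i$,
\begin{equation}\label{eq:enet}
\abs{\av_i^\top\wv}+\beta\,\wv^\top A\xv+R\,(\norm{\av_i}+\beta\norm{A\xv})<0\quad\Rightarrow\quad x_i^\star=0 .
\end{equation}
One can always take $B=2$, that is, $\beta=\alpha/(2-\alpha)$.
\end{theorem}

\citet{Raj} state \eqref{eq:enet} with $\beta=2\alpha/(3-\alpha)$, which corresponds to $B=1$. Their rule therefore holds when $\norm{\xs}\le1$. For $\alpha<1$ the constraint does not imply this bound, and Section~\ref{sec:examples} shows that their rule can then discard a nonzero variable.

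\subsection{Box Constrained Problems}

For $\setC=[0,1]^n$ the directions are $-\ev_i$ and $\ev_i$.

\begin{theorem}\label{thm:box}
Over the unit box, for every $i$,
\[
\av_i^\top\wv>R\,\norm{\av_i}\ \Rightarrow\ x_i^\star=0,
\qquad\qquad
\av_i^\top\wv<-R\,\norm{\av_i}\ \Rightarrow\ x_i^\star=1 .
\]
\end{theorem}

\section{Screening for Penalized Problems}\label{sec:penalized}

For penalties, the competitor $\yv$ in \eqref{eq:main} is $\xs$ with the tested variables set to zero. Appendix~\ref{app:penalized} proves both theorems of this section at once.

\subsection{$L_1$ and Elastic Net Penalized Problems}

\begin{theorem}\label{thm:l1pen}
Let $g(\xv)=\lambda\norm{\xv}_1+\frac\gamma2\norm{\xv}^2$ with $\lambda,\gamma\ge0$. For every $i$,
\[
\abs{\av_i^\top\wv}+R\,\norm{\av_i}<\lambda\quad\Rightarrow\quad x_i^\star=0 .
\]
\end{theorem}

The case $\gamma=0$ gives Theorem 16 of \citet{Raj}, and $\gamma>0$ gives the elastic net rule in their appendix (Theorem 27).

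\subsection{Structured Norm Penalized Problems}

Partition the coordinates into groups $J$, and write $\xv_J$ and $A_J$ for the corresponding entries and columns.

\begin{theorem}\label{thm:group}
Let $g(\xv)=\sum_J\lambda_J\norm{\xv_J}+\frac\gamma2\norm{\xv}^2$ with $\lambda_J,\gamma\ge0$. For every group $J$,
\[
\norm{A_J^\top\wv}+R\,\norm{A_J}_{\mathrm{op}}<\lambda_J\quad\Rightarrow\quad\xs_J=0 .
\]
\end{theorem}

This implies the original rule, which uses the Frobenius norm in place of the operator norm. The printed statement of that rule has $\sqrt{2L}$ where its proof, and its Corollary 19, have the intended $\sqrt{2LG(\xv)}$.

\section{Illustrative Examples}\label{sec:examples}

\paragraph{The Simplex Rule is Sharp for $L=\mu$.}
Take $f(p)=p^2/2$ and $A=(-\varepsilon,\ 2)$ with $\varepsilon>0$, and let $\xv$ be the point of the simplex with $A\xv=1$. Then $G(\xv)=1+\varepsilon$, and for $i=2$ the two sides of the test in Theorem~\ref{thm:simplex} are $1$ and $\sqrt{1+\varepsilon}$. Since $x_2^\star=\varepsilon/(2+\varepsilon)>0$, the threshold cannot be multiplied by any constant smaller than $1$.

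\paragraph{The Elastic Net Rule Fails with $\beta=2\alpha/(3-\alpha)$.}
Take $\alpha=\frac12$, so that this value is $\frac25$. Let
\[
A=I_2,\qquad b=\sqrt{29/25}-1\in(0,\tfrac2{25}),\qquad \xs=(\tfrac65,\,b),\qquad f(\pv)=\tfrac12\norm{\pv-2\xs-\bm1}^2 .
\]
Then $4E(\xs)=(\frac{11}5)^2+(1+b)^2-2=4$. At the iterate $\xv=\xs$ we have $\wv=-(\xs+\bm1)=-2\nabla E(\xs)$. By convexity of $E$, every $\yv\in\setC$ satisfies $\wv^\top(\yv-\xs)\ge2(1-E(\yv))\ge0$. Hence $\xs$ is the unique optimum, and $G(\xv)=R=0$. Moreover $\wv^\top\xs=\norm{\xs}_1-4E(\xs)=b-\frac{14}5$. For $i=2$ the left side of the test in \eqref{eq:enet} is
\[
1+b+\tfrac25\big(b-\tfrac{14}5\big)=\tfrac75b-\tfrac3{25}<0,
\]
although $x_2^\star=b\ne0$.

\paragraph{The Group Rule Needs the Gap.}
Take $A=1$, $f(p)=\frac12(p-10)^2$, $g(x)=2\abs{x}$ and the iterate $x=10$. The misprinted test reads $\sqrt2<2$ and passes, but $x^\star=8$.

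\section{Discussion}

All the rules express one fact: a direction that is available at the optimum cannot, when taken from the iterate, gain more than the gap. Knowing where the dual optimum lies is not needed for this.

For the box and penalized rules, the argument removes Fenchel duality and the theorem that the conjugate of a smooth function is strongly convex. It does not substitute a related result, such as cocoercivity of the gradient. For the three rules under (H2), the original distance bound was already elementary, and we use the same two inequalities \eqref{eq:H2}. The saving there is that the distance bound, the normal cone and Lagrange multiplier computations, and the three separate transfer estimates give way to one estimate and a feasibility check per rule.

The exact rules at the optimum \citep[Theorems 6, 10 and 12]{Raj} are no longer prerequisites, but they follow from the same checks, even for nonsmooth $f$. Their hypothesis $-A^\top\wv^\star\in\partial g(\xs)$ is by definition \eqref{eq:main} with $\wv=\wv^\star$ and $R=0$. So Appendix~\ref{app:constrained} applies with $\xv=\xs$ and $B=\norm{\xs}^2$.

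\appendix

\section{The Main Inequality (Section~\ref{sec:gap})}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t>0$ and put $\zv:=\xv+t(\yv-\xs)$, $\uv:=A(\xv-\xs)$ and $\vv:=A(\yv-\xs)$. Let $S:=\nabla f(A\xs)^\top(\uv+t\vv)$ be the initial slope of $f$ along the segment from $A\xs$ to $A\zv$.

The point $\zv$ may be infeasible, but for small $s>0$ the point
\[
\xs+s(\zv-\xs)=(1-s-st)\,\xs+s\,\xv+st\,\yv
\]
is a convex combination of points of $\dom g$. Its objective value is at least that of $\xs$. Bounding $g$ there by convexity, dividing by $s$ and letting $s\to0$ gives
\begin{equation}\label{eq:lower}
0\le S+g(\xv)-g(\xs)+t\,\big(g(\yv)-g(\xs)\big).
\end{equation}
On the other hand,
\begin{equation}\label{eq:upper}
S\le\wv^\top(\uv+t\vv)+\tfrac K4t^2\norm{\vv}^2 .
\end{equation}
Under (H1), this follows from \eqref{eq:H1} at $\pv=A\xs$ and then at $\pv=A\xv$:
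\begin{align*}
S&\le f(A\zv)-f(A\xs)-\tfrac\mu2\norm{\uv+t\vv}^2\\
&\le\wv^\top(\uv+t\vv)+\tfrac L2t^2\norm{\vv}^2-\tfrac\mu2\big(\norm{\uv}^2+\norm{\uv+t\vv}^2\big),
\end{align*}
where the last bracket is at least $\frac12t^2\norm{\vv}^2$. Under (H2), it follows from \eqref{eq:H2}:
\[
S-\wv^\top(\uv+t\vv)=(\nabla f(A\xs)-\wv)^\top(\uv+t\vv)\le-\mu\norm{\uv}^2+Lt\norm{\uv}\norm{\vv}\le\tfrac{L^2}{4\mu}t^2\norm{\vv}^2 .
\]
Insert \eqref{eq:upper} into \eqref{eq:lower}, use $\wv^\top\uv+g(\xv)-g(\xs)\le G(\xv)$ from \eqref{eq:gap}, and divide by $t$:
\[
0\le\wv^\top\vv+g(\yv)-g(\xs)+\frac{G(\xv)}t+\frac{Kt}4\norm{\vv}^2 .
\]
The infimum over $t>0$ of the sum of the last two terms is $R\norm{\vv}$, which proves \eqref{eq:main}. For \eqref{eq:dir}, take $\yv=\xs+\eta\hv$ and divide by $\eta$.
\end{proof}

\section{Screening on Constrained Problems (Section~\ref{sec:constrained})}\label{app:constrained}

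We prove the contrapositive of each rule.

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
The point $\xs+x_i^\star(\xv-\ev_i)$ has nonnegative entries summing to $1$. So if $x_i^\star>0$, the direction $\xv-\ev_i$ is feasible, and \eqref{eq:dir} gives $(\av_i-A\xv)^\top\wv\le R\norm{\av_i-A\xv}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1ball}]
Suppose that $x_i^\star\neq0$, and let $\sigma$ be its sign. The point $\xs+\abs{x_i^\star}(\xv-\sigma\ev_i)$ has $L_1$-norm at most $\norm{\xs}_1-\abs{x_i^\star}+\abs{x_i^\star}\norm{\xv}_1\le1$. So $\xv-\sigma\ev_i$ is feasible, and \eqref{eq:dir} gives
\[
0\le\wv^\top(A\xv-\sigma\av_i)+R\norm{A\xv-\sigma\av_i}\le\abs{\av_i^\top\wv}+\wv^\top A\xv+R(\norm{\av_i}+\norm{A\xv}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enet}]
If $\norm{\xs}^2>2$, then $\norm{\xs}_1>1$ and $E(\xs)>1$, which is impossible. So $B=2$ is admissible.

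For $\alpha=1$ the rule is Theorem~\ref{thm:l1ball}. Let $\alpha<1$, suppose that $x_i^\star\ne0$, and let $\sigma$ be its sign. For small $\eta\ge0$, the entries of $\yv_\eta:=(1+\eta\beta)\xs-\eta\sigma\ev_i$ have the same signs as those of $\xs$. The right derivative of $E(\yv_\eta)$ at $\eta=0$ is therefore
\[
\beta\Big(E(\xs)+\tfrac{1-\alpha}2\norm{\xs}^2\Big)-\alpha-(1-\alpha)\abs{x_i^\star}\ \le\ -(1-\alpha)\abs{x_i^\star}\ <\ 0 .
\]
Hence $\yv_\eta\in\setC$ for some $\eta>0$, and by convexity $\setC$ also contains
\[
\frac{\yv_\eta+\eta\beta\xv}{1+\eta\beta}=\xs+\frac{\eta}{1+\eta\beta}\,(\beta\xv-\sigma\ev_i).
\]
So $\beta\xv-\sigma\ev_i$ is feasible, and the display in the previous proof holds with $\beta A\xv$ in place of $A\xv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
If $x_i^\star>0$, then $-\ev_i$ is feasible and \eqref{eq:dir} gives $\av_i^\top\wv\le R\norm{\av_i}$. If $x_i^\star<1$, then $\ev_i$ is feasible and \eqref{eq:dir} gives $\av_i^\top\wv\ge-R\norm{\av_i}$.
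\end{proof}

\section{Screening on Penalized Problems (Section~\ref{sec:penalized})}\label{app:penalized}

\begin{proof}[Proof of Theorems~\ref{thm:l1pen} and~\ref{thm:group}]
Let $\yv$ be $\xs$ with the group $J$ set to zero. By \eqref{eq:main},
\[
\lambda_J\norm{\xs_J}\le g(\xs)-g(\yv)\le-\wv^\top A_J\xs_J+R\norm{A_J\xs_J}\le\big(\norm{A_J^\top\wv}+R\norm{A_J}_{\mathrm{op}}\big)\norm{\xs_J}.
\]
If the last bracket is smaller than $\lambda_J$, this forces $\xs_J=0$. Theorem~\ref{thm:l1pen} is the case of singleton groups.
\end{proof}

\end{document}
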